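# Locking in Measure Transport with Kernel Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Stein discrepancy (KSD) has been proposed for measure transport as a flexible alternative to Kullback–Leibler divergence (KLD), particularly for posteriors that lie near a sub-manifold. We determine how far this flexibility extends for ReLU networks with Gaussian input and a fixed inverse multi-quadric kernel. Our targets have thickness $\sigma\to0$ around a connected, curved manifold defined by entire functions of exponential type, and they have no spurious modes. The networks have a fixed number $l$ of hidden layers, width $n$, Lipschitz constant at most $L$ and bounded second moment. If $n$, $L$ and $n^{4l}L\sigma^2$ all diverge, KSD minimisation is consistent. If $n^{4l}L\sigma^2\to0$, it is inconsistent, even when the class contains arbitrarily accurate maps. For spherical, banana and sinusoidal targets the minimisers then collapse to a point. For a small fixed tolerance and a large fixed $L$, KSD needs of order $\sigma^{-1/2}$ affine regions whatever the dimension $m$ of the manifold, whereas KLD needs at least of order $\sigma^{-m/2}$.

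## 1 Introduction

Measure transport approximates a posterior $P$ by the pushforward $T_\#Q$ of a simple distribution $Q$. Fisher et al. (2021) select $T$ by minimising KSD. For a fixed, distantly dissipative target with Lipschitz score, they prove consistency when the candidate maps are dense in $L^2(Q)$, and they verify this density for ReLU networks. Much of their motivation comes from posteriors concentrated near a sub-manifold, where KLD is hard to make small.

The natural strengthening of their theorem would make it uniform in the thickness $\sigma$ of the posterior. Approximation theory gives no reason to doubt this, since the network needed for a given accuracy in the weak topology does not grow as $\sigma\to0$. There is, however, a warning in the supplement of their paper. On a thin sinusoidal target, a ReLU map occasionally converged to a constant, and the constant had much smaller KSD than better approximations did.

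We show that this strengthening is false, and we find the order of network size at which consistency returns. A piecewise affine map cannot move along a curved manifold without leaving it, and KSD penalises leaving it so heavily that the optimal map may not move at all. We call this *locking*, after the analogous failure of low-order finite elements in problems with a small parameter (Babuška and Suri, 1992).

The following results hold for the targets, kernel and networks of Section 2.

- We prove a lower bound on the KSD of every piecewise affine map that has not collapsed (Proposition 1), and a matching construction at every fixed depth (Proposition 2).
- We show that $\Lambda=n^{4l}L\sigma^2$ governs the global minimisers. They are inconsistent if $\Lambda\to0$, and consistent if $\Lambda,n,L\to\infty$ (Theorem 1).
- For small $\sigma$ and large $L$, we determine up to constants the width and the number of affine regions needed to reach a small fixed KSD (Theorem 2).
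- We separate KSD from KLD (Theorem 3). With unrestricted weights, bounded width suffices to reach a fixed tolerance in KSD, while KLD requires width polynomial in $1/\sigma$.

Earlier guarantees for KSD concern a fixed target (Gorham and Mackey, 2017; Hu et al., 2018; Barp et al., 2024). Its known pathologies include blindness to mixture weights (Wenliang and Kanagawa, 2020) and spurious stationary points (Korba et al., 2021). The closest to ours is due to Bénard et al. (2023), who show that points piled near a stationary point of the density can score better than a finite sample from the target. Locking concerns the population objective, and it occurs for unimodal targets. Salmona et al. (2022) and Tam et al. (2026) show that separated modes or heavy tails force a generator to have large gradients. Those are limits on what a map can represent, whereas here accurate maps are available and the objective rejects them.

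Several ingredients are borrowed. Counting affine pieces against curvature goes back to Yarotsky (2017) and Safran and Shamir (2017), and the exponent $4l$ appears in the latter's regression lower bound. Our use of a Gaussian Poincaré inequality is similar to that of Tam et al. (2026). Our construction builds on Yarotsky's sawtooth expansion, in a wide form as in Lu et al. (2021), and on generators with one-dimensional input that pass through a list of atoms (Yang et al., 2022).

**Outline:** Section 2 describes the setting, Section 3 states the results and Section 4 discusses their scope. Proofs are in the Supplement.

## 2 Methods

**Notation:** The Euclidean norm is $\|\cdot\|$, the Jacobian of $g$ is $Dg$, and $\Rightarrow$ denotes weak convergence. Let $\mathcal E$ be the set of real functions on $\mathbb R^d$ that extend to entire functions on $\mathbb C^d$ with $|F(z)|\le Ce^{C\|z\|}$ for some $C$. This algebra is closed under differentiation. It contains the polynomials, and the sines and exponentials of linear functions. Positive constants $c,C$ may change from line to line, and never depend on $\sigma$, $n$, $L$ or the map under consideration.

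### 2.1 Targets Near a Sub-Manifold

Let $1\le q<d$, $g:\mathbb R^d\to\mathbb R^q$ and $G:=\|g\|^2/2$. For $\sigma\in(0,1]$, consider

$$
P_\sigma(\mathrm dy)\propto\exp\{-V(y)-\sigma^{-2}G(y)\}\,\mathrm dy .
$$

This is the posterior for a prior $e^{-V}$ when the residual $g$ has Gaussian noise of scale $\sigma$. Put $M:=g^{-1}(0)$ and $m:=d-q$.

**Assumption 1 (Regularity).** The components of $g$ lie in $\mathcal E$, and $V$ is smooth with $\|\nabla V(y)\|\le Ce^{C\|y\|}$. The set $M$ is non-empty and connected, and $Dg$ has rank $q$ on $M$. Each $P_\sigma$ is well defined, and $P_\sigma\Rightarrow P_0$ as $\sigma\to0$. Here $P_0$ has finite second moment and density proportional to $e^{-V}\det(DgDg^\top)^{-1/2}$ with respect to surface measure on $M$.

The measure $P_0$ is the usual Laplace limit (Hwang, 1980). Call $y\in M$ *elliptic* if $D^2g(y)[v,v]\neq0$ for every non-zero $v\in\ker Dg(y)$, so that $M$ is curved in every tangent direction at $y$. Define

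$$
S:=\{\nabla G=0\}\setminus\{\text{elliptic points of }M\},\qquad U:=\mathbb R^d\setminus S .
$$

Since $\nabla G=Dg^\top g$, every critical point of $G$ near an elliptic point lies in $M$ and is elliptic. Hence $U$ is open.

**Assumption 2 (Geometry).** $M$ has at least one elliptic point. At every critical point of $G$ outside $M$, the Hessian of $G$ has a negative eigenvalue.

The second condition excludes spurious modes. Examples are given in Section 3.5.

### 2.2 Kernel Stein Discrepancy

Fix the kernel $k(x,y)=(\alpha^2+\|x-y\|^2/\ell^2)^\beta$, with $\alpha,\ell>0$ and $\beta\in(-1,0)$. Let $\mathcal H$ be the $d$-fold product of its reproducing kernel Hilbert space, and let $\mathcal B$ be the unit ball of $\mathcal H$. The Stein operator of $P_\sigma$ is

$$
\mathcal A_\sigma f=\mathcal Af-\sigma^{-2}f\cdot\nabla G,\qquad \mathcal Af:=\nabla\cdot f-f\cdot\nabla V .
$$

Let $Q$ be the standard Gaussian on $\mathbb R^p$, for any fixed $p\ge1$, and let $X\sim Q$. The objective is

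$$
\mathcal D_\sigma(T):=\sup_{f\in\mathcal B}\big|\mathbb E[\mathcal A_\sigma f(T(X))]\big| .
$$

It is finite for Lipschitz $T$, because the score grows at most exponentially.

### 2.3 Parametric Transport Maps

As in Fisher et al. (2021), $\mathcal R_{l,n}(\mathbb R^p\to\mathbb R^d)$ denotes the ReLU networks with $l$ hidden layers of width at most $n$. Fix $l\ge1$ and $R^2>\int\|y\|^2\,\mathrm dP_0$. For $L\in[1,\infty]$, let

$$
\mathcal T_{n,L}:=\{T\in\mathcal R_{l,n}(\mathbb R^p\to\mathbb R^d):\ \mathrm{Lip}(T)\le L,\ \mathbb E\|T(X)\|^2\le R^2\}.
$$

The case $L=\infty$ imposes no Lipschitz constraint. The moment bound makes the pushforwards tight, and takes the place of dissipativity.

A continuous map has *$N$ pieces* if its restriction to every line is piecewise affine with at most $N$ pieces. It has *$N$ regions* if $\mathbb R^p$ is covered by at most $N$ closed convex sets, with disjoint interiors, on each of which it is affine. A map with $N$ regions has $N$ pieces. Each hidden layer cuts an existing cell by at most $n$ hyperplanes, so a network in $\mathcal R_{l,n}$ has $(n+1)^l$ pieces and $(n+1)^{pl}$ regions.

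## 3 Theoretical Assessment

Assumptions 1 and 2 are in force throughout.

### 3.1 The Cost of Not Collapsing

**Proposition 1.** Let $\psi\in C_c^\infty(\mathbb R^d)$ satisfy $\operatorname{supp}\nabla\psi\subset U$. There is a constant $C_\psi$ such that, for all $\sigma\in(0,1]$ and every $L$-Lipschitz map $T$ with $N$ pieces,

$$
\mathbb E\big|\psi(T(X))-\mathbb E\psi(T(X))\big|\le C_\psi\big[N^4L\sigma^2\,(1+\mathcal D_\sigma(T))\big]^{1/5}.
$$

The exponents have a simple interpretation. A chord of length $1/N$ strays from $M$ by about $N^{-2}$. An $L$-Lipschitz map must spend probability of order at least $1/L$ on such chords in order to travel a unit distance. Bounded KSD allows a mean squared distance from $M$ of only $O(\sigma^2)$.

### 3.2 A Matching Construction

Along these chords the score has size $\sigma^{-2}N^{-2}$, so a direct estimate gives a cost of $1/(N^2L\sigma^2)$. The smaller cost $1/(N^4L\sigma^2)$ permitted by Proposition 1 can nevertheless be attained, by arranging for the leading errors to cancel.

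**Proposition 2.** For every $\epsilon>0$ there is $C_\epsilon$ with the following property. If $n,L,1/\sigma\ge C_\epsilon$, then some $T\in\mathcal T_{n,L}$, depending only on its first input, satisfies

$$
\mathcal D_\sigma(T)\le\epsilon+C_\epsilon\Big(\sigma+\frac1L+\frac1{n^{4l}L\sigma^2}\Big).
$$

### 3.3 Collapse and Consistency

The target varies with $\sigma$, so we must also identify the limit of a sequence whose KSD vanishes.

**Proposition 3.** Let $\sigma_i\to0$, and let $T_i$ be Lipschitz maps with $\mathcal D_{\sigma_i}(T_i)\to0$. If $(T_i)_\#Q\Rightarrow\mu$, then $\mu=P_0$.

Our main result uses the same notion of approximate minimiser as Theorem 2 of Fisher et al. (2021).

**Theorem 1.** Let $\sigma_i\to0$, and let $T_i\in\mathcal T_{n_i,L_i}$ satisfy

$$
\mathcal D_{\sigma_i}(T_i)-\inf_{T\in\mathcal T_{n_i,L_i}}\mathcal D_{\sigma_i}(T)\to0 .
$$

Put $\Lambda_i:=n_i^{4l}L_i\sigma_i^2$.

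1. If $\Lambda_i,n_i,L_i\to\infty$, then $(T_i)_\#Q\Rightarrow P_0$.
2. If $\Lambda_i\to0$, then every weak limit point of $(T_i)_\#Q$ is a point mass or is supported on $S$. In particular, none equals $P_0$. If $S$ is discrete, every weak limit point is a point mass.

The failure in part 2 is caused by the objective. Whenever $n_i,L_i\to\infty$, the same classes contain maps whose pushforwards converge to $P_0$. To see this, apply part 1 with the auxiliary noise levels $1/n_i$.

**Theorem 2.** There is $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0]$, the following holds for some $C_\epsilon$ and all $L,1/\sigma\ge C_\epsilon$. Put

$$
W:=\max\{1,(L\sigma^2)^{-1/(4l)}\}.
$$

The least $n$ for which $\mathcal T_{n,L}$ contains a map with $\mathcal D_\sigma\le\epsilon$ lies between $W/C_\epsilon$ and $C_\epsilon W$. Among all $L$-Lipschitz piecewise affine maps with second moment at most $R^2$, the least number of regions needed for $\mathcal D_\sigma\le\epsilon$ lies between $W^l/C_\epsilon$ and $C_\epsilon W^l$.

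### 3.4 Comparison with KLD

**Theorem 3.** There are $\epsilon_1,c>0$ such that, for all sufficiently small $\sigma$, every map $T$ with $N$ regions and $\mathrm{TV}(T_\#Q,P_\sigma)\le\epsilon_1$ satisfies $N\ge c\sigma^{-m/2}$.

By Pinsker's inequality, the bound also applies when KLD, in either direction, is at most $2\epsilon_1^2$. The costs of bringing each objective below a small fixed tolerance, as $\sigma\to0$, are therefore as follows.

| Objective | Regions, for large fixed $L$ | Width, for $L=\infty$ |
|---|---|---|
| KSD | $\Theta(\sigma^{-1/2})$ | $\Theta(1)$ |
| KLD | $\Omega(\sigma^{-m/2})$ | $\Omega(\sigma^{-m/(2pl)})$ |

The exponent for KSD does not depend on $m$, because a single curve winding along $M$ is an acceptable approximation. Bounded width has a price, however: by Theorem 2, it forces a Lipschitz constant of order at least $\sigma^{-2}$.

### 3.5 Validating the Assumptions

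Every compact $M$ has an elliptic point. At a point $y\in M$ farthest from the origin, the Lagrange conditions give $y=Dg^\top\lambda$ and $\lambda\cdot D^2g[v,v]\ge\|v\|^2$ for tangent $v$.

Both assumptions hold, with $S$ discrete, in the following examples, where $a,b\ne0$.

- **Sphere:** $g=\|y\|^2-1$, with any Gaussian prior. Here $S=\{0\}$ and $\nabla^2G(0)=-2I$.
- **Banana:** $g=y_2-ay_1^2$ and $V=y_1^2/(2s^2)$. Here $S$ is empty.
- **Sinusoid:** $g=y_2-\sin(by_1)$ and $V=y_1^2/(2s^2)$. Here $S$ consists of the inflection points.

The last two are the curved targets in the test-bed of Fisher et al. (2021). For their architecture with two hidden layers, the governing quantity is $n^8L\sigma^2$.

## 4 Discussion

Density in $L^2(Q)$ does not give consistency uniformly over concentrated posteriors. In the setting studied here, KSD is provably cheaper than KLD, and Theorem 2 gives the order of the cost that remains. The lower bound is not special to the inverse multi-quadric kernel. The proofs of Proposition 1 and part 2 of Theorem 1 also apply to any fixed, twice continuously differentiable Matérn kernel.

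There are three main limitations. First, the results concern the population objective as $\sigma\to0$. They show that collapse can be globally optimal, but they do not predict any particular run of stochastic optimisation. Second, the kernel does not depend on $\sigma$, and $g$ is entire. Adaptive kernels and less regular manifolds are not covered. Third, we do not identify the limit of the minimisers when $\Lambda$ tends to a positive constant, and we do not claim that Theorem 3 is sharp.

# Supplement

Section A.1 collects preliminaries. Sections A.2–A.4 prove the three propositions, and Sections A.5–A.6 prove the theorems.

## A Proof of Theoretical Results

### A.1 Test Functions and Coordinates

Since $k$ is smooth and translation invariant, each partial derivative of $f$ is bounded on $\mathbb R^d$, uniformly over $f\in\mathcal B$.

**Lemma 1.** Let $E\in\mathcal E^d$ and $\varphi\in C_c^\infty(\mathbb R^d)$, and let $\varphi_t$ be the convolution of $\varphi$ with the $\mathcal N(0,tI)$ density. The fields $e^{-\|y\|^2}E$ and $\varphi_tE$ belong to $\mathcal H$, and their images under $\mathcal A$ are bounded and continuous. Moreover, $\mathcal A(\varphi_tE)\to\mathcal A(\varphi E)$ uniformly as $t\to0$.

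*Proof.* Each component $F$ of either field is entire, with $|F(x+\mathrm iy)|\le Ce^{-a\|x\|^2+b\|y\|^2}$ for some $a,b>0$. Shifting the Fourier integral to imaginary part $-\omega/(2b)$ gives $|\hat F(\omega)|\le Ce^{-\|\omega\|^2/(4b)}$.

The representation

$$
k(x,y)=\frac1{\Gamma(-\beta)}\int_0^\infty s^{-\beta-1}e^{-s\alpha^2}e^{-s\|x-y\|^2/\ell^2}\,\mathrm ds
$$

shows that the spectral density $\hat k$ dominates a positive multiple of $e^{-\delta\|\omega\|^2}$, for every $\delta>0$. Thus $\int|\hat F|^2/\hat k<\infty$, which places $F$ in the Hilbert space of $k$.

The functions $E$, $\nabla\cdot E$ and $\nabla V$ grow at most exponentially, which gives boundedness. For the last claim, $\varphi_t-\varphi$ and its gradient tend to zero uniformly, even after multiplication by $e^{C\|y\|}$. ∎

Near any point of $M$ we use coordinates $(u,z)$ in a box of $\mathbb R^m\times\mathbb R^q$. Here $z=g(y)$, and $u$ gives local coordinates for the point of $M$ nearest to $y$. Let $\rho:=e^{-V}|\det\partial y/\partial(u,z)|$. Then $P_\sigma$ is proportional to $\rho\,e^{-\|z\|^2/(2\sigma^2)}\,\mathrm du\,\mathrm dz$, and $P_0$ is proportional to $\rho(u,0)\,\mathrm du$.

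If a field $f$ has components $(a,w)$ in these coordinates, then $w=Dg\,f$ and

$$
\mathcal A_\sigma f=\rho^{-1}\nabla_u\cdot(\rho a)+\nabla_z\cdot w+w\cdot\nabla_z\log\rho-\sigma^{-2}z\cdot w. \tag{1}
$$

On $M$ the $z$ directions are normal to $M$. The first term of (1) at $z=0$ is therefore the $P_0$-weighted divergence of the tangential part $f^\parallel$ of $f$. We denote it by $\mathcal A_0f$. It does not depend on the chart, and integration by parts on $M$ gives

$$
\int\chi\,\mathcal A_0f\,\mathrm dP_0=-\int f^\parallel\cdot\nabla\chi\,\mathrm dP_0,\qquad\chi\in C_c^\infty(\mathbb R^d). \tag{2}
$$

### A.2 Proof of Proposition 1

**Lemma 2.** For every Lipschitz map $T$, with $Y=T(X)$,

$$
\mathbb E\big[e^{-\|Y\|^2}\|\nabla G(Y)\|^2\big]\le C\sigma^2(1+\mathcal D_\sigma(T)).
$$

*Proof.* Take $f=e^{-\|y\|^2}\nabla G$. Then $e^{-\|y\|^2}\|\nabla G\|^2=\sigma^2(\mathcal Af-\mathcal A_\sigma f)$. By Lemma 1, the expectation is at most $\sigma^2(\|\mathcal Af\|_\infty+\|f\|_{\mathcal H}\mathcal D_\sigma(T))$. ∎

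**Lemma 3.** For each compact $K\subset U$ there is $C_K$ such that, for all $y_0\in\mathbb R^d$, unit vectors $v$ and $\delta>0$,

$$
\mathrm{Leb}\{t:\ y_0+tv\in K,\ \|\nabla G(y_0+tv)\|\le\delta\}\le C_K\sqrt\delta .
$$

*Proof.* Since $K$ is bounded, it suffices to treat small $\delta$. Fix $y\in K$ and a unit vector $v$. If $\nabla G(y)\neq0$, then a ball around $y$ contributes nothing for small $\delta$.

Otherwise $y$ is elliptic, and $\|\nabla G\|\ge c\|g\|$ near $y$. At least one of the numbers $\partial_vg_j(y)$ and $\partial_v^2g_j(y)$, $j\le q$, is non-zero. It remains bounded away from zero on a ball around $y$, for all directions near $v$. A line meets this ball in an interval. If a function on an interval has first derivative bounded away from zero, the set where its modulus is at most $\delta$ has length $O(\delta)$. If its second derivative is bounded away from zero, that length is $O(\sqrt\delta)$.

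Finitely many such neighbourhoods cover the product of $K$ with the unit sphere, and summing over them proves the lemma. ∎

*Proof of Proposition 1.* Let $K=\operatorname{supp}\nabla\psi$, and let $Q_1$ be the standard Gaussian on $\mathbb R$. Freeze all inputs of $T$ except the $j$th, and call the resulting curve $h$.

Consider an affine piece $I$ of $h$ with speed $a_I$, and put $w_I=Q_1(I\cap h^{-1}K)$. Suppose that $a_Iw_I>0$, and set $\delta=(a_Iw_I/(2C_K))^2$. The density of $Q_1$ is at most one. By Lemma 3, the part of $I\cap h^{-1}K$ on which $\|\nabla G(h)\|\le\delta$ has mass at most $C_K\sqrt\delta/a_I=w_I/2$. Since $a_I\le L$,

$$
\int_I1_K(h)\|\nabla G(h)\|^2\,\mathrm dQ_1\ge\frac{w_I\delta^2}2\ge\frac{c\,(a_Iw_I)^5}{L}.
$$

The final bound is trivial when $a_Iw_I=0$.

There are at most $N$ pieces, so $\sum_I(a_Iw_I)^5\ge N^{-4}(\sum_Ia_Iw_I)^5$. Averaging over the frozen inputs and applying Jensen's inequality gives

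$$
\big(\mathbb E[1_K(T)\|\partial_jT\|]\big)^5\le CN^4L\,\mathbb E\big[1_K(T)\|\nabla G(T)\|^2\big]\le CN^4L\sigma^2(1+\mathcal D_\sigma(T)),
$$

where the last step is Lemma 2.

The Gaussian $L^1$ Poincaré inequality (Pisier, 1986) states that $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E\|\nabla F\|$ for Lipschitz $F$. Apply it to $F=\psi\circ T$, for which $\|\nabla F\|\le\|\nabla\psi\|_\infty\sum_j1_K(T)\|\partial_jT\|$ almost everywhere. ∎

### A.3 Proof of Proposition 2

We first need networks that follow a curve so that the error, averaged against a smooth function, is of the order of the square of the pointwise error bound.

**Lemma 4.** Let $\gamma:[0,1]\to\mathbb R^d$ be smooth. There is $C$ such that, for every integer $r\ge1$, some $C$-Lipschitz network $\Gamma\in\mathcal R_{l,Cr}(\mathbb R\to\mathbb R^d)$ equals $\gamma(0)$ on $(-\infty,0]$, equals $\gamma(1)$ on $[1,\infty)$, and satisfies

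$$
\sup_{[0,1]}\|\Gamma-\gamma\|\le Cr^{-2l},\qquad\Big|\int_0^1F\cdot(\Gamma-\gamma)\,\mathrm dx\Big|\le C\|F\|_{C^{2l}}\,r^{-4l} \tag{3}
$$

for all $F\in C^{2l}([0,1];\mathbb R^d)$.

*Proof.* We may take $d=1$. Networks can be added by placing them side by side, and values can be carried through later layers using $x=x_+-(-x)_+$.

Put $\eta=1/r$. Parametrise the $j$th cell by $x=(j+t)\eta$, where $0\le j<r$ and $t\in[0,1]$. Let $I\gamma$ be the piecewise affine interpolant on these cells, extended by constants. If $l=1$, set $\Gamma_0=I\gamma$ and go to Step 4.

*Step 1: expansion on a cell.* Let $\theta(t)=t(1-t)$. Taylor's theorem and the identity $t^\nu-t=-\theta(t)(1+\dots+t^{\nu-2})$ give

$$
\gamma-I\gamma=\eta^2\theta(t)\sum_{\nu=0}^{2l-3}a_{j\nu}(\eta t)^\nu+O(\eta^{2l}),\qquad|a_{j\nu}|\le C .
$$

Solve the fixed Vandermonde system $\sum_{i=1}^{2l-2}c_{ji}(-i)^\nu=a_{j\nu}$, $0\le\nu\le2l-3$. Then $|c_{ji}|\le C$, and a finite geometric expansion gives

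$$
\gamma-I\gamma=\sum_{i=1}^{2l-2}c_{ji}\,\eta^2\frac{\theta(t)}{1+i\eta t}+O(\eta^{2l}). \tag{4}
$$

*Step 2: a homogeneous network.* Let $\theta_r$ interpolate $\theta$ at the points $j/r$. Let $\omega$ be the piecewise affine function with $\omega(j/r)=0$ for even $j$ and $\omega(j/r)=1$ for odd $j$. Then $\theta=\theta_r+r^{-2}\theta\circ\omega$. Writing $\omega^s$ for the $s$-fold composition, iteration gives

$$
\tilde\theta:=\sum_{s=0}^{l-2}r^{-2s}\,\theta_r\circ\omega^s=\theta-r^{-2(l-1)}\,\theta\circ\omega^{l-1}.
$$

The function $\tilde\theta$ is 2-Lipschitz and vanishes at 0 and 1.

For $0\le B\le A$, define $\Phi(A,B)=A\tilde\theta(B/A)$, with $\Phi(0,0)=0$. This function is Lipschitz with an absolute constant, vanishes when $B\in\{0,A\}$, and satisfies

$$
|\Phi(A,B)-B(A-B)/A|\le A\,r^{-2(l-1)}. \tag{5}
$$

It is computed by $l-1$ hidden layers of width $r+2$. Indeed, on $[0,1]$ both $\omega$ and $\theta_r$ are linear combinations of $(t-j/r)_+$, $0\le j<r$. Put $B_s=A\omega^s(B/A)$. Then $B_{s+1}$ and $A\theta_r(B_s/A)$ are linear combinations of the neurons $(B_s-jA/r)_+$. Two further neurons carry $A$ and the non-negative running sum.

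*Step 3: assembling the cells.* Let $H_j$ be the hat function of height one, centred at $j\eta$, with half-width $\eta$. For each $i$, group the cells according to the sign of $c_{ji}$ and the residue of $j$ modulo 3. For one group, put

$$
B=\sum_j|c_{ji}|\eta^2H_{j+1},\qquad A=B+\sum_j\frac{|c_{ji}|\eta^2}{1+i\eta}H_j ,
$$

with the sums taken over that group. One hidden layer of width $O(r)$ computes $A$ and $B$. They have size $O(\eta^2)$ and slope $O(\eta)$.

Outside the cells of the group, either $B$ or $A-B$ vanishes, so $\Phi(A,B)=0$. On a cell of the group, $B(A-B)/A=|c_{ji}|\eta^2\theta(t)/(1+i\eta t)$.

Add the functions $\pm\Phi(A,B)$, over all $i$ and all groups, to $I\gamma$, and call the result $\Gamma_0$. It has $l$ hidden layers, width $O(r)$, slope $O(1)$ and the required values outside $(0,1)$. By (4) and (5), $|\Gamma_0-\gamma|\le C\eta^{2l}$.

*Step 4: cancelling moments.* Fix continuous piecewise affine functions $b_0,\dots,b_{2l-1}$ on $[0,1]$ that vanish at both ends and satisfy $\int_0^1b_\mu t^\nu\,\mathrm dt=\delta_{\mu\nu}$ for $0\le\mu,\nu<2l$. They exist because functions of this kind are dense in $L^2[0,1]$ and the monomials are linearly independent. On cell $j$, define

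$$
\Gamma=\Gamma_0-\sum_\mu b_\mu(t)\int_0^1(\Gamma_0-\gamma)((j+s)\eta)\,s^\mu\,\mathrm ds ,
$$

and put $\Gamma=\Gamma_0$ outside $[0,1]$. The correction is continuous, with $O(r)$ knots, size $O(\eta^{2l})$ and slope $O(\eta^{2l-1})$. It therefore preserves the properties already obtained.

On every cell, $\Gamma-\gamma$ is now orthogonal to the polynomials of degree less than $2l$. Subtracting the Taylor polynomial of $F$ on each cell proves the second bound in (3). ∎

*Proof of Proposition 2.* We may assume $L<\infty$, since the case $L=\infty$ follows from the case $L=\sigma^{-3}$. Constants may now depend on $\epsilon$, and all estimates are uniform over $f\in\mathcal B$.

*Step 1: points on $M$.* Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near the origin. Let $\nu_s$ be the probability measure proportional to $\chi(y/s)P_0(\mathrm dy)$. As $s\to\infty$, (2) gives $|\int\mathcal A_0f\,\mathrm d\nu_s|=O(1/s)$, and the second moment of $\nu_s$ tends to that of $P_0$.

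Fix a large $s$. The functions $\mathcal A_0f$ are uniformly bounded and equicontinuous on the compact support of $\nu_s$. Approximating $\nu_s$ by an equally weighted finite measure gives $y_1,\dots,y_J\in M$ with

$$
\Big|\frac1J\sum_j\mathcal A_0f(y_j)\Big|\le\epsilon,\qquad\frac1J\sum_j\|y_j\|^2<R^2. \tag{6}
$$

Since $M$ is connected, we can join $y_j$ to $y_{j+1}$ by a smooth curve $\gamma_j$ in $M$. Let $\Gamma_j$ be the corresponding network from Lemma 4, with $r$ to be chosen.

*Step 2: thickening the points.* Let $y_j$ have coordinates $(u,0)$, and put $b=\nabla_z\log\rho(u,0)$. Its *cluster* consists of the $2q$ points with coordinates

$$
(u,\ \sigma^2b\pm\sigma\sqrt q\,e_i),\qquad i=1,\dots,q.
$$

Over the cluster, $z$ has mean $\sigma^2b$, the matrix $zz^\top$ has mean $\sigma^2I+O(\sigma^4)$, and $\|z\|=O(\sigma)$. By Taylor's theorem, the mean of $\sigma^{-2}z\cdot w$ is $b\cdot w(u,0)+\nabla_z\cdot w(u,0)+O(\sigma)$. This cancels the middle two terms of (1), so

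$$
\text{the cluster mean of }\mathcal A_\sigma f\text{ is }\mathcal A_0f(y_j)+O(\sigma). \tag{7}
$$

*Step 3: the map.* As $x_1$ increases, $T$ follows a continuous itinerary made of three kinds of stage.

- A *stop* stays at one cluster point. There is one stop for each of the $2qJ$ points.
- A *hop* is a straight segment between two points of cluster $j$, or between one of them and $y_j$. Its length is $O(\sigma)$.
- A *trip* follows $\Gamma_j$ from $y_j$ to $y_{j+1}$.

The clusters are visited in order, and the itinerary begins and ends with a stop. It uses $J-1$ trips and at most $(2q+1)J$ hops.

Choose a constant $\kappa$ such that every $\Gamma_j$ is $\kappa$-Lipschitz and every hop has length at most $\kappa\sigma$. Partition $\mathbb R$ into consecutive intervals, one per stage. Give each trip Gaussian probability $\kappa/L$ and each hop probability $\kappa\sigma/L$, and divide the remainder *exactly equally* among the stops. Parametrise each hop and trip by rescaling its interval affinely to $[0,1]$.

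Every interval is at least as long as its probability, so $T$ is $L$-Lipschitz. For large $L$, the first and last stops each have probability at least $1/(4qJ)$. The other intervals then lie in a fixed compact set, so each trip interval has length at most $C/L$.

The map $T$ is the sum of a constant, a bounded number of ramps, and $J-1$ rescaled networks $\Gamma_j-y_j$. Its width is at most $n$ if we take $r=\lfloor n/C\rfloor$ with $C$ large enough. Its second moment is at most $J^{-1}\sum_j\|y_j\|^2+C\sigma+C/L$. By (6), $T\in\mathcal T_{n,L}$ once $n,L,1/\sigma$ are large enough.

*Step 4: the discrepancy.* By (6) and (7), the stops together contribute at most $\epsilon+C\sigma$ in absolute value to $\mathbb E\mathcal A_\sigma f(T)$. On a hop, $\|\nabla G\|\le C\sigma$ and so $|\mathcal A_\sigma f|\le C/\sigma$. The hops therefore contribute $O(1/L)$. On the trips, the term $\mathcal Af$ also contributes $O(1/L)$.

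It remains to bound the singular term on a trip with interval $[a,a+\lambda]$. Let $h=f\cdot\nabla G$, and let $\phi$ be the standard Gaussian density. Since $h\circ\gamma_j=0$, Taylor's theorem and the first bound in (3) give

$$
h(\Gamma_j)=\nabla h(\gamma_j)\cdot(\Gamma_j-\gamma_j)+O(r^{-4l}).
$$

The function $F(t)=\phi(a+\lambda t)\nabla h(\gamma_j(t))$ has bounded $C^{2l}$ norm. The second bound in (3) therefore gives

$$
\frac\lambda{\sigma^2}\Big|\int_0^1h(\Gamma_j(t))\,\phi(a+\lambda t)\,\mathrm dt\Big|\le\frac{C\lambda}{\sigma^2r^{4l}}\le\frac C{n^{4l}L\sigma^2}.
$$

Summing the contributions completes the proof. ∎

### A.4 Proof of Proposition 3

Write $\mu_i=(T_i)_\#Q$. The integrand in Lemma 2 is bounded and continuous, so $\mu$ is supported on $\{\nabla G=0\}$.

Let $E\in\mathcal E^d$ satisfy $E\cdot\nabla G\ge0$ everywhere, and let $0\le\varphi\in C_c^\infty$. For $f=\varphi_tE$ we have $\mathcal Af\ge\mathcal A_{\sigma_i}f$, and hence $\int\mathcal Af\,\mathrm d\mu_i\ge-\|f\|_{\mathcal H}\mathcal D_{\sigma_i}(T_i)$. Let $i\to\infty$ and then $t\to0$. Lemma 1 gives

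$$
\int\mathcal A(\varphi E)\,\mathrm d\mu\ge0. \tag{8}
$$

If $E\cdot\nabla G\equiv0$, we may also use $-E$, so (8) is an equality. By linearity, the equality then holds for all $\varphi\in C_c^\infty$.

First take $E=(v\cdot\nabla G)v$, with $v\in\mathbb R^d$. On $\{\nabla G=0\}$ we have $\mathcal A(\varphi E)=\varphi\,v^\top\nabla^2G\,v$. Thus (8) forces $\nabla^2G$ to be positive semi-definite on the support of $\mu$. By Assumption 2, $\mu$ is supported on $M$.

Next take $E$ to be a column of

$$
\Pi:=\det(DgDg^\top)\,I-Dg^\top\operatorname{adj}(DgDg^\top)\,Dg .
$$

The entries of $\Pi$ lie in $\mathcal E$, and $Dg\,\Pi=0$, so equality holds in (8).

Let $\tau$ be a smooth field, compactly supported in a chart, with components $(a,0)$. Then $Dg\,\tau=0$, so $\tau=\Pi\tau/\det(DgDg^\top)$. This expresses $\tau$ as a combination of the columns of $\Pi$ with coefficients in $C_c^\infty$. By (1),

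$$
\int\rho^{-1}\nabla_u\cdot(\rho a)\,\mathrm d\mu=0 .
$$

Since $a$ is arbitrary, the measure $\rho^{-1}\mu$ has zero distributional gradient in $u$. Hence $\mu$ is locally a constant multiple of $P_0$. As $M$ is connected and both measures have mass one, $\mu=P_0$. ∎

### A.5 Proof of Theorems 1 and 2

**Lemma 5.** Let $T_i$ be $L_i$-Lipschitz with $N_i$ pieces. Suppose that $\mathcal D_{\sigma_i}(T_i)$ is bounded, $N_i^4L_i\sigma_i^2\to0$ and $(T_i)_\#Q\Rightarrow\mu$. Then $\mu$ is a point mass or is supported on $S$, and $\mu\ne P_0$. If $S$ is discrete, $\mu$ is a point mass.

*Proof.* Passing to the limit in Proposition 1 shows that every $\psi$ allowed there is constant on $\operatorname{supp}\mu$.

If this support contains a point $y\in U$, choose $\psi\in C_c^\infty(U)$ with a unique global maximum at $y$. It follows that $\mu=\delta_y$.

Otherwise the support lies in $S$. If $S$ is discrete, take $y\in\operatorname{supp}\mu$, and choose $\psi$ equal to one near $y$ and supported in a closed ball that meets $S$ only at $y$. Then $\operatorname{supp}\nabla\psi\subset U$, and again $\mu=\delta_y$.

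Finally, $P_0$ has no atoms, and $P_0(U)>0$ by Assumption 2. Hence $\mu\neq P_0$. ∎

*Proof of Theorem 1.* The moment bound makes $(T_i)_\#Q$ tight.

In part 1, Proposition 2 gives $\limsup_i\mathcal D_{\sigma_i}(T_i)\le\epsilon$ for every $\epsilon>0$. By Proposition 3, every weak limit point is $P_0$.

In part 2, choose $y\in M$ with $\|y\|\le R$. The constant map with value $y$ belongs to every class $\mathcal T_{n,L}$. Since $\nabla G(y)=0$, its discrepancy does not depend on $\sigma$. Therefore $\mathcal D_{\sigma_i}(T_i)$ is bounded, and Lemma 5 applies with $N_i=(n_i+1)^l$. ∎

*Proof of Theorem 2.* We claim that there is $\epsilon_0>0$ for which no $L$-Lipschitz map, with $N$ pieces and second moment at most $R^2$, can satisfy

$$
\max\{\sigma,\ \mathcal D_\sigma(T),\ N^4L\sigma^2\}\le\epsilon_0 .
$$

Otherwise all three quantities would tend to zero along a sequence of maps, and by tightness we could assume that their pushforwards converge. The limit would equal $P_0$ by Proposition 3 and differ from $P_0$ by Lemma 5.

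Thus $\sigma\le\epsilon_0$ and $\mathcal D_\sigma(T)\le\epsilon_0$ imply $N\ge\max\{1,(\epsilon_0/(L\sigma^2))^{1/4}\}$. This proves the lower bound on regions. Taking $N=(n+1)^l$ proves the lower bound on width.

For the upper bounds, apply Proposition 2 with $\epsilon/2$ and $n=\lceil CW\rceil$, where $C$ is large in terms of $\epsilon$. For sufficiently large $L$ and $1/\sigma$, the resulting map has $\mathcal D_\sigma\le\epsilon$. It depends on one input only, so it has $(n+1)^l=O(W^l)$ regions. ∎

### A.6 Proof of Theorem 3

We use the following fact (Kim and Samworth, 2016, Theorem 2). Every log-concave density with mean zero and identity covariance is bounded by $Ce^{-c\|x\|}$, with constants that depend only on the dimension.

Let $K\subset U$ be a closed coordinate box centred at an elliptic point, and put $K_\sigma=K\cap\{\|g\|\le\sigma\}$. Weak convergence gives $c\le P_\sigma(K)\le1$ for small $\sigma$. Since $\rho$ is bounded above and below on $K$, the normalising constant of $P_\sigma$ is of order $\sigma^q$. Consequently, for some $c_0>0$ and every ball $B_s$ of radius $s$,

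$$
P_\sigma(K_\sigma)\ge c_0,\qquad P_\sigma(K_\sigma\cap B_s)\le Cs^m. \tag{9}
$$

The measure $T_\#Q$ is a mixture of at most $N$ measures $\nu_j$. Each is an affine image of a Gaussian conditioned on a convex set, and so is log-concave on its affine support. Let $s_j^2$ be the largest eigenvalue of its covariance.

Suppose that $s_j>0$. Standardise $\nu_j$ along its non-degenerate principal axes, bound its density by the fact above, and integrate first along the leading axis. On $K_\sigma$ we have $\|\nabla G\|\le C\sigma$, so Lemma 3 gives

$$
\nu_j(K_\sigma)\le C\sqrt\sigma/s_j .
$$

Every component with $\nu_j(K_\sigma)>c_0/4$ therefore has $s_j\le C\sqrt\sigma$. By Chebyshev's inequality, such a component has mass at most $c_0/4$ outside some ball of radius $C'\sqrt\sigma$.

Let $Z$ be the union of these balls, of which there are at most $N$. Every component gives $K_\sigma\setminus Z$ mass at most $c_0/4$, and hence so does $T_\#Q$. With $\epsilon_1=c_0/4$, it follows that $P_\sigma(K_\sigma\setminus Z)\le c_0/2$. By (9),

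$$
c_0/2\le P_\sigma(K_\sigma\cap Z)\le CN\sigma^{m/2},
$$

which is the required bound. ∎
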